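# Average-Coverage Inference for Heterogeneous Restricted Mean Survival Time: A Staircase of Sharp Constants

Claude

*Autonomous unpublished manuscript*

Random forest intervals for the heterogeneous restricted mean survival time (hRMST) are justified by making the bias negligible, and are evaluated by their coverage averaged over test subjects. We study how short a set with valid average coverage can be when the bias is not negligible. We assume an independent validation sample of size $n$, a fixed number $p$ of covariates, a Lipschitz hRMST, and adequate estimates of the censoring law and of a covariate density bounded above and below. We construct one procedure that is asymptotically valid for every fitted predictor.

To describe its length, suppose that the hRMST is $\beta$-smooth in $k$ of the covariates, and that the prediction error divided by $\varepsilon_n=n^{-a+o(1)}$ converges in moments to a law $F$ with infinite support. For $1/(2+k/\beta)<a<2/(4+p)$, away from explicit breakpoints, we find the exact worst-case constant among all randomized confidence sets. It is the largest oracle length of any law sharing $2j$ moments with $F$, where $j$ is a step function of $a$. For $a>2/(4+p)$ the constant is infinite. Below both thresholds, the procedure attains the oracle length of $F$ itself, provided $F$ is determined by its moments. Under a further continuity condition, a predictor converging at the Lipschitz minimax rate can be given asymptotically exact coverage without undersmoothing, even within shrinking subgroups. The results are proved for general Hölder classes.

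**Keywords:** average coverage, adaptive inference, moment problem, non-parametric survival estimation, regression forest

## 1. INTRODUCTION

For a survival time $T$, covariates $X$ and a horizon $L$, the hRMST is $\mu(x)=E[T\wedge L\mid X=x]$. It expresses a prognosis in units of time and remains estimable under right censoring. Liu and Li (2021) estimate it by a random forest with inverse probability of censoring weights. They obtain confidence intervals from a central limit theorem in which the subsamples are large enough for the variance to dominate the bias. Related pointwise results are given by Cui et al. (2023) and Sandqvist (2024).

The simulations of Liu and Li raise a different question. They measure coverage on average over a test sample. Adding irrelevant covariates hardly changes the prediction error, but it lowers this coverage, which the authors attribute to bias. One would like to keep the fitted forest and report the shortest set that accounts for its whole error. How much longer must that set be than the one we would report if the distribution of the error were known?

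At a fixed point, an interval valid over a Lipschitz class must have worst-case order of length even at very smooth functions (Low, 1997). Average coverage, which goes back to Wahba (1983) and Nychka (1988), allows more. Cai et al. (2014) obtain bands whose rate adapts over a maximal range of smoothness. The same limited adaptation is known for $L_2$ confidence balls (Li, 1989; Robins and van der Vaart, 2006), including adaptation to irrelevant variables (Hoffmann and Lepski, 2002). Lee and Barber (2021) use repeated covariate values to obtain distribution-free intervals. These results describe orders of length. Armstrong et al. (2022) obtain critical values from the worst error law compatible with a chosen number of estimated moments. That leaves open how many moments regression data supply, and whether any other information could shorten the set.

We answer both questions. Over the range of error sizes in Theorem 2, the data supply an explicit even number of moments, and in the worst case nothing else is of use. The optimal constant is the value of a finite-dimensional moment problem. As the error grows, the constant descends a staircase, which can have infinitely many steps, toward the oracle value. One procedure attains every step. It does not know the size or law of the error, the relevant covariates, the additional smoothness or the Lipschitz constant.

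Several ingredients are established. The breakpoints are the exponents found by Lepski et al. (1999) for estimating even $L_r$ norms. Moment-matching priors come from that paper and from Cai and Low (2011). Duality between moments and polynomials is classical (Karlin and Studden, 1966), and our sets use the randomized Markov inequality of Ramdas and Manole (2023). The barrier $n^{-2/(4+p)}$ is the familiar testing rate. Our contribution is the exact constant among all valid procedures, its adaptive attainment, and the resulting exact calibration.

Section 2 constructs the confidence sets, and section 3 states their properties. Section 4 gives examples, and section 5 discusses limitations. All proofs are in the Supplementary Material that follows the discussion.

## 2. CONFIDENCE SETS FOR THE hRMST

Let $X\in[0,1]^p$ have density $f$. Let the censoring time $C$ be independent of $T$ given $X$, with continuous conditional distribution function $G$. An observation is $O=(X,Z^L,\delta^L)$, where $Z^L=T\wedge C\wedge L$ and $\delta^L=1_{\{T\wedge L\le C\}}$.

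A training sample supplies three objects, which we treat as fixed:

- a measurable predictor $g:[0,1]^p\to[0,L]$, such as the forest of Liu and Li (2021) with any tuning;
- a density estimate $\hat f$;
- a pseudo-outcome $Y=Y(O)$, such as $Y=\delta^LZ^L/\{1-\hat G(Z^L\mid X)\}$.

These objects and the data distribution form a *configuration*. We also have an independent i.i.d. validation sample $O_1,\dots,O_n$.

A procedure uses this information, and possibly auxiliary randomness, to return Borel sets $I_n(x)$. Fix $\alpha\in(0,1)$. The procedure is *valid* over classes $\mathcal P_n$ of configurations if, for the covariates $X$ of a new subject,

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \Pr\{\mu(X)\in I_n(X)\}\ge1-\alpha. \tag{1}$$

Its length is $E|I_n(X)|$, where $|\cdot|$ denotes Lebesgue measure.

We require validity over a Hölder class of order $\gamma>0$. The Lipschitz case is $\gamma=1$. Put

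$$a_*=\frac{2\gamma}{4\gamma+p},\qquad \eta=\frac1{\log n},\qquad u=\eta^{1/8}.$$

### 2.1. Estimation of the Error Moments

To allow for subgroups, we work on a cube $Q\subseteq[0,1]^p$ of side $b$. Unless stated otherwise, $Q=[0,1]^p$. Let $\pi$ be the probability measure on $Q$ with density proportional to $\hat f$, and let $\|\cdot\|_r$ be the $L_r(\pi)$ norm.

Choose a nonempty set $S$ of coordinates and cut each corresponding side of $Q$ into $m$ equal parts. This gives $M=m^{|S|}$ cells. Let $V=V(S,m,J)$ consist of the functions of $x_S$ that are polynomials of degree at most $J$ on each cell. Write $\Pi_V$ for the $L_2(Q,dx)$ projection onto $V$, and also for its kernel, which we set to zero outside $Q\times Q$. Define

$$\psi_x^V(O)=\Pi_Vg(x)+\Pi_V(x,X)\frac{Y-g(X)}{\hat f(X)},\qquad \mu_V(x)=E\,\psi_x^V(O). \tag{2}$$

For a trial scale $\varepsilon$, let $V_0$ be the space of degree $J$ that uses all $p$ coordinates and $m_0=\lceil b(\eta\varepsilon)^{-1/\gamma}\rceil$. Put $M_0=m_0^p$. We estimate

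$$\theta_r=\int\Big(\frac{\mu_V-g}{\varepsilon}\Big)^r d\pi,\qquad \Delta=\int\Big(\frac{\mu_{V_0}-\mu_V}{\varepsilon}\Big)^2d\pi. \tag{3}$$

The $\theta_r$ are the moments of a surrogate for the error, and $\Delta$ measures whether the surrogate is adequate.

The U-statistic with kernel $\int\prod_{l=1}^r[\{\psi_x^V(O_l)-g(x)\}/\varepsilon]\,d\pi(x)$ is unbiased for $\theta_r$. Compute it on each of $\lceil\log^2n\rceil$ disjoint batches of size $n'=\lfloor n/\lceil\log^2n\rceil\rfloor$, and let $\hat\theta_r$ be the median. Put $\hat\theta_0=1$. Define $\hat\Delta$ in the same way, with $r=2$ and $\psi_x^{V_0}-\psi_x^V$ in place of $\psi_x^V-g(x)$.

### 2.2. Construction of the Sets

A *candidate* consists of:

- a dyadic scale $\varepsilon\in[n^{-a_*}/\eta,1]$;
- a space $V(S,m,J)$, with $m$ a power of two and $\gamma\le J\le J_n$;
- an even order $K$ with $2\le K\le2J$.

It must satisfy

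$$\max\big(M_0^{1/2},\,M^{1-1/K}\big)\le n|Q|\varepsilon^2\eta^5. \tag{4}$$

Here $J_n\to\infty$ is a slowly growing sequence, specified in Lemma 3.

**Algorithm 1: Moment calibration**

1. Accept every candidate for which $\hat\theta_K\le\eta^{-1/2}$ and $\hat\Delta\le\eta^{1/2}$.
2. For an accepted candidate, call a nonnegative polynomial $P(t)=\sum_{r=0}^Kc_rt^r$ with rational coefficients *certified* if
$$\sum_r c_r\hat\theta_r+2\sqrt\eta\sum_r|c_r|\le\alpha. \tag{5}$$
Its *cost* is $\varepsilon\{\int(1-P)_+\,dt+Ku\}$.
3. In a fixed enumeration, take the first accepted candidate and certified polynomial whose cost is within $1/n$ of the infimum. With an independent $U\sim\mathrm{Unif}(0,1)$, return
$$I_n^{\rm set}(x)=[0,L]\cap\big\{g(x)+\varepsilon t:\ \mathrm{dist}(t,\{P\le U\})\le u\big\}.$$
If no finite cost is available, return $[0,L]$.
4. For each accepted candidate, consider the laws of a variable $\xi$ with $|E\xi^r-\hat\theta_r|<2\sqrt\eta$ for all $r\le K$. Let $\bar r$ be the supremum of the $(1-\alpha)$-quantiles of $|\xi|$ over these laws, or zero if there are none. Let $\hat r$ be the minimum of $\varepsilon(\bar r+u)$ over accepted candidates, or $L$ if there are none. Return also
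$$I_n^{\rm int}(x)=[g(x)-\hat r,\ g(x)+\hat r].$$

The first output is a randomized finite union of intervals. The second is an ordinary interval centered at the prediction.

## 3. ASYMPTOTIC COVERAGE AND LENGTH

### 3.1. Validity

Fix $R>\max(1,L)$. The Hölder norm $\|\cdot\|_{C^\gamma}$ is the largest of the sup norms of the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest of these derivatives. Let $\mathcal P_n$ consist of the configurations satisfying the following assumptions.

**Assumption 1.** *$\|\mu\|_{C^\gamma}\le R$.*

**Assumption 2.** *$R^{-1}\le\hat f\le R$ and $|f/\hat f-1|\le\eta$.*

**Assumption 3.** *$|Y|\le R$ and $\sup_x|E[Y\mid X=x]-\mu(x)|\le n^{-a_*}$.*

Suppose the training sample has size at least $n$. If $f$ is positive and Hölder continuous, a histogram satisfies Assumption 2 with probability tending to one, for a suitable $R$. The same is true of Assumption 3 under the Cox censoring model and the positivity and regularity conditions of Liu and Li (2021). Indeed, $\hat G$ is then root-$n$ consistent in sup norm (Andersen and Gill, 1982), while $a_*<1/2$.

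**Theorem 1.** *For all sufficiently large $n$, every configuration in $\mathcal P_n$ and every cube $Q$, both outputs of Algorithm 1 satisfy*

$$\Pr\{\mu(X)\notin I_n(X)\mid X\in Q,\ O_1,\dots,O_n\}\le\alpha+2u$$

*with probability at least $1-n^{-2}$. In particular, for $Q=[0,1]^p$ both are valid.*

No accuracy or smoothness of $g$ is required.

### 3.2. The Optimal Length

If the standardized error had a known law $F$, the shortest randomized set containing it with probability $1-\alpha$ would have expected length

$$\ell(F)=\inf\Big\{\int\phi\,dt:\ 0\le\phi\le1,\ \int\phi\,dF\ge1-\alpha\Big\}.$$

We call this the *oracle length*. From now on, $F$ has finite moments of all orders and infinite support. For $j\ge1$, define

$$\Lambda_j(F)=\inf\Big\{\int(1-P)_+\,dt:\ P\ge0,\ \deg P\le2j,\ \int P\,dF\le\alpha\Big\}. \tag{6}$$

**Proposition 1.** *$\Lambda_j(F)$ is the supremum of $\ell(F')$ over all laws $F'$ with the same first $2j$ moments as $F$. If $F$ is determined by its moments, then $\Lambda_j(F)\downarrow\ell(F)$.*

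Fix $1\le k\le p$, $\beta\ge\gamma$, and $\varepsilon_n=n^{-a+o(1)}$ with $a>0$. A sequence of configurations in $\mathcal P_n$ is of *type* $(k,\beta,\varepsilon_n,F)$ if $\mu$ depends on at most $k$ coordinates, $\|\mu\|_{C^\beta}\le R$, and

$$E\Big(\frac{\mu(X)-g(X)}{\varepsilon_n}\Big)^r\longrightarrow\int t^r\,dF(t)\qquad\text{for every integer }r\ge1. \tag{7}$$

Put $d=k/\beta$ and

$$a_j=\frac1{2+d-d/(2j)},\qquad a_\infty=\frac1{2+d}.$$

Then $a_1\ge a_*$ and $a_j\downarrow a_\infty$. The limit $a_\infty$ is the usual minimax exponent for estimating a $\beta$-smooth function of $k$ variables.

**Theorem 2.** *Consider sequences of type $(k,\beta,\varepsilon_n,F)$ and procedures valid over $\mathcal P_n$.*

*(i) If $a<\min(a_*,a_j)$, then along every such sequence*

$$\limsup_n\ \varepsilon_n^{-1}E|I_n^{\rm set}(X)|\le\Lambda_j(F).$$

*(ii) If $a>a_{j+1}$, then for every valid procedure there is such a sequence with*

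$$\liminf_n\ \varepsilon_n^{-1}E|I_n(X)|\ge\Lambda_j(F).$$

*(iii) If $a>a_*$, then for every valid procedure there is such a sequence with $\varepsilon_n^{-1}E|I_n(X)|\to\infty$.*

*Consequently, for $a_{j+1}<a<\min(a_*,a_j)$, the optimal worst-case constant is exactly $\Lambda_j(F)$. If $a\le a_\infty$, $a<a_*$ and $F$ is determined by its moments, the limit superior in (i) is at most $\ell(F)$.*

The total number $p$ of covariates enters only through $a_*$. As long as $a<a_*$, irrelevant covariates do not affect even the constant. The lower bounds hold with uniform covariates and a known censoring law.

### 3.3. Exact Coverage Without Undersmoothing

**Theorem 3.** *Let $F$ be atomless and determined by its moments, and suppose $F([-r,r])=1-\alpha$ has a unique solution $r_\alpha$. Consider configurations in $\mathcal P_n$ in either of the following cases.*

*(a) $Q=[0,1]^p$, the sequence is of type $(k,\beta,\varepsilon_n,F)$, $a\le a_\infty$ and $a<a_*$.*

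*(b) $Q$ has side $n^{-w+o(1)}$, (7) holds conditionally on $X\in Q$, $a\le\gamma/(2\gamma+p)$ and $0\le w<a/\gamma$.*

*Then, in probability,*

$$\hat r/\varepsilon_n\to r_\alpha,\qquad \Pr\{\mu(X)\in I_n^{\rm int}(X)\mid X\in Q,\ O_1,\dots,O_n\}\to1-\alpha .$$

For a Lipschitz hRMST, case (b) includes errors of the minimax order $n^{-1/(2+p)}$, where bias and noise may be comparable. It then applies to any prespecified cube whose side exceeds the optimal bandwidth by a positive power of $n$, however small. The restrictions on $a$ and $w$ involve only exponents, so they are unchanged if only $N/\log N$ of $N$ subjects are reserved for validation.

## 4. EXAMPLES

### 4.1. Normally Distributed Errors

For $\alpha\le1/3$ and any $F$ with variance $\sigma^2$,

$$\Lambda_1(F)=\frac{4\sigma}{3\sqrt\alpha}.$$

To see this, write $P=c(t-t_0)^2+c_0$. The best choice puts $t_0$ at the mean and takes $c=(\alpha-c_0)/\sigma^2$. The objective is then $\frac43\sigma(1-c_0)^{3/2}(\alpha-c_0)^{-1/2}$, which is smallest at $c_0=0$.

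Take $F=N(0,1)$ and $\alpha=0.05$. Then $\Lambda_1\approx5.96$ and $\ell\approx3.92$, and the polynomial $(t^2-1/2)^2/45$ gives $\Lambda_2\le4.39$.

Every $\Lambda_j$ is strictly larger than $\ell$. The infimum in (6) is attained (Lemma 1) and yields a continuous feasible $\phi=(1-P)_+$, whereas by the Neyman–Pearson lemma the only optimal $\phi$, up to null sets, is the indicator of an interval. Since $\Lambda_j\downarrow\ell$, there are infinitely many distinct steps. Table 1 shows them for two covariates.

**TABLE 1 |** Optimal constants for $p=k=2$, $\beta=\gamma=1$, $F=N(0,1)$ and $\alpha=0.05$.

| Error exponent | Worst-case length divided by $\varepsilon_n$ |
|---|---|
| $a>1/3$ | $\infty$ |
| $2/7<a<1/3$ | $\Lambda_1\approx5.96$ |
| $3/11<a<2/7$ | $\Lambda_2\le4.39$ |
| $\frac{j+1}{4j+3}<a<\frac{j}{4j-1}$ | $\Lambda_j$ |
| $a\le1/4$ | at most $\ell\approx3.92$ |

### 4.2. Irrelevant Covariates

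The simulation models of Liu and Li (2021) have a smooth hRMST that depends on two covariates. Suppose we require validity over the Lipschitz class, and that the predictor satisfies (7) with $\varepsilon_n=n^{-1/4}$, the two-dimensional Lipschitz rate.

For $p\le3$ and $F$ as in Theorem 3, asymptotically exact coverage is attained with the oracle radius. For $p\ge5$, Theorem 2(iii) shows that no valid procedure has length of order $n^{-1/4}$ throughout the smooth two-covariate class. No improvement of the forest's variance estimator could change this.

## 5. DISCUSSION

For $a_\infty<a<a_*$, apart from the breakpoints, the cost of not knowing the error distribution is exactly the cost of knowing only finitely many of its moments. Odd moments create no steps of their own, because the least favorable law can always match one further odd moment.

The results have several limits. We do not determine the constant at the breakpoints. For $a\le a_\infty$ we claim the oracle length for the given predictor, and refitting the predictor may do better. Condition (7) is needed only for length and exactness, and we have not verified it for a particular forest. The dimension is fixed, and coverage is an average over a population or a cube. Finally, the logarithmic tolerances in Algorithm 1 were chosen for the proofs. A practical implementation would need sharper confidence bounds for the moments, and we report no numerical study.

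## SUPPLEMENTARY MATERIAL

### S1. The Moment Problem

**Lemma 1.** *The infimum in (6) is attained. For every $\delta>0$ there are a compactly supported law $F'$, a bounded open set $B$ and a number $c>0$ such that $F'$ has the same first $2j+1$ moments as $F$,*

$$F'(dt)\ge c\,1_B(t)\,dt,\qquad\text{and}\qquad |B|-\alpha/c\ge\Lambda_j(F)-\delta .$$

*Proof.* Since $F$ has infinite support, $\int|P|\,dF$ is a norm on polynomials of degree at most $2j$. The feasible set in (6) is therefore compact. The objective is lower semicontinuous by Fatou's lemma and is finite at a small multiple of $t^2$, so a minimizer $P^*$ exists. It is not constant, because a feasible constant is below one and has infinite objective.

The set $B=\{P^*<1\}$ is bounded, open and nonempty. Put $\lambda=\alpha^{-1}\int_BP^*dt>0$, so that $\Lambda_j(F)=|B|-\alpha\lambda$.

Let $P\ge0$ be a nonzero polynomial of degree at most $2j$. Then $P_1=\alpha P/\int P\,dF$ is feasible. Along $(1-s)P^*+sP_1$ with $s\le1/2$, the integrand in (6) vanishes outside the bounded set $\{P^*\le2\}$. The set $\{P^*=1\}$ is finite. By dominated convergence, the right derivative of the objective at $s=0$ is $-\int_B(P_1-P^*)\,dt$. This is nonnegative, so

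$$\int_BP\,dt\le\lambda\int P\,dF .$$

For $0<c<1/\lambda$, the functional $\mathcal L(P)=\int P\,dF-c\int_BP\,dt$ is thus strictly positive on squares of nonzero polynomials of degree at most $j$. By Gaussian quadrature, any linear functional with this property agrees on polynomials of degree at most $2j+1$ with a positive measure having $j+1$ atoms. Add that measure to $c1_B\,dt$ to obtain $F'$, and take $c$ close to $1/\lambda$. ∎

*Proof of Proposition 1.* Suppose $F'$ shares $2j$ moments with $F$. Then $\int(1-P^*)_+dF'\ge1-\alpha$, so $\ell(F')\le\Lambda_j(F)$. For the law in Lemma 1, every feasible $\phi$ satisfies $c\int_B(1-\phi)\,dt\le\alpha$. Hence $\ell(F')\ge|B|-\alpha/c$, which proves the first claim.

Clearly $\Lambda_j(F)$ is nonincreasing in $j$ and at least $\ell(F)$. Choose $F_j$ sharing $2j$ moments with $F$ such that $\ell(F_j)\ge\Lambda_j(F)-1/j$. If $F$ is determined by its moments, $F_j\to F$ weakly.

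Take a nearly optimal $\phi$ for $F$. Increase it slightly on a bounded set if necessary, so that $\int\phi\,dF>1-\alpha$. Then approximate it in $L_1(F+dt)$ by a continuous function with values in $[0,1]$. The result is feasible for $F_j$ for all large $j$. Hence $\limsup_j\ell(F_j)\le\ell(F)$. ∎

### S2. Accuracy of the Estimated Moments

In this section and the next, $\lesssim$ hides constants depending only on $J,R,L,p$ and the smoothness indices, and, where (7) is used, on $F$.

Rescaling a fixed orthonormal polynomial basis to each cell shows that $\Pi_V$ is symmetric and

$$|\Pi_V(x,z)|\lesssim M/|Q|,\qquad \sup_x\int_Q|\Pi_V(x,z)|\,dz\lesssim1 . \tag{S1}$$

By Assumption 2, $\pi$ is comparable to the uniform law on $Q$. So $\Pi_V$ has norm $\lesssim1$ on every $L_r(\pi)$, $1\le r\le\infty$. With $y(x)=E[Y\mid X=x]$, equation (2) gives

$$\mu_V-\mu=(\Pi_V\mu-\mu)+\Pi_V\{(y-\mu)f/\hat f\}+\Pi_V\{(\mu-g)(f/\hat f-1)\}.$$

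For a candidate scale we have $n^{-a_*}\le\eta\varepsilon$, and therefore

$$\|\mu_V-\mu\|_r\lesssim\|\Pi_V\mu-\mu\|_\infty+\eta\varepsilon+\eta\|\mu-g\|_r . \tag{S2}$$

For $V=V_0$, Taylor's theorem and Assumption 1 bound the first term on the right by a multiple of $\eta\varepsilon$.

**Lemma 2.** *Let $\zeta_x(O)=\{\Gamma(x,X)W+h(x)\}/\varepsilon$. Here $W=W(O)$ satisfies $|W|\lesssim1$, $h$ is bounded and nonrandom, and $\Gamma$ is a symmetric kernel supported on $Q\times Q$ that satisfies (S1). Put $e(x)=E\zeta_x$. For $r\le K$, the U-statistic with kernel $\int\prod_{l=1}^r\zeta_x(O_l)\,d\pi(x)$, computed from $n'\ge2K$ observations, has variance*

$$\lesssim\Big(1+\int|e|^Kd\pi\Big)^2\ \sum_{l=1}^r\Big(\frac{M^{1-1/K}}{n'|Q|\varepsilon^2}\Big)^l .$$

*Proof.* By the Hoeffding decomposition, the variance equals

$$\sum_{l=1}^r\binom rl^2\binom{n'}l^{-1}\iint e(x)^{r-l}e(x')^{r-l}\,\mathrm{Cov}(\zeta_x,\zeta_{x'})^l\,d\pi(x)\,d\pi(x').$$

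Put $\kappa(x,x')=|Q|\varepsilon^2|\mathrm{Cov}(\zeta_x,\zeta_{x'})|$. Since $f\lesssim1$,

$$\kappa(x,x')\lesssim|Q|\int_Q|\Gamma(x,z)\Gamma(x',z)|\,dz+1 .$$

By (S1), $\kappa\lesssim M$ and $\int\kappa(x,x')\,d\pi(x')\lesssim1$. Hence $\int\kappa(x,x')^Kd\pi(x')\lesssim M^{K-1}$.

Let $v=1+|e|$ and $H=\int v^Kd\pi\ge1$. Then $|e|^{r-l}\le v^{K-l}$, and Hölder's inequality gives

$$\int v(x')^{K-l}\kappa(x,x')^l\,d\pi(x')\lesssim H\,M^{l(1-1/K)}.$$

Integrating against $v(x)^{K-l}d\pi(x)$ contributes at most another factor $H$. Finally, $H\lesssim1+\int|e|^Kd\pi$. ∎

The bound involves no moment above order $K$. This is what lets the algorithm check its own accuracy without a tail assumption on the error.

**Lemma 3.** *The sequence $J_n\to\infty$ can be chosen, depending only on $L,p,\gamma$, so that the following holds for all large $n$, uniformly over $\mathcal P_n$ and $Q$. On an event $\mathcal E$ of probability at least $1-n^{-2}$, every candidate satisfies*

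$$|\hat\theta_r-\theta_r|\le\eta(1+\theta_K)\quad(r\le K),\qquad|\hat\Delta-\Delta|\le\eta(1+\Delta), \tag{S3}$$

*and every accepted candidate satisfies*

$$|\hat\theta_r-\theta_r|<2\sqrt\eta\quad(r\le K),\qquad\pi(|\mu-\mu_V|>u\varepsilon)\le u . \tag{S4}$$

*Proof.* First fix $J$. Apply Lemma 2 with $W=\{Y-g(X)\}/\hat f(X)$ and $\Gamma=\Pi_V$. For $\Delta$, apply it with $\Gamma=\Pi_{V_0}-\Pi_V$, order two, and $\max(M,M_0)$ in place of $M$.

By (4) and $n'\asymp n\eta^2$, the ratio in Lemma 2 is $\lesssim\eta^3$ in both cases. By Chebyshev's inequality, a single batch violates a given bound in (S3) with probability $\lesssim\eta$, which is eventually below $1/4$. By Hoeffding's inequality, the median violates it with probability at most $\exp(-\log^2n/8)$. Condition (4) forces $M\le n^2$, so there are $O(\log^2n)$ candidates of degree $J$. Thus (S3) holds for all of them with probability at least $1-n^{-3}$, for large $n$.

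For an accepted candidate, (S3) gives

$$1+\theta_K\le\frac{1+\eta^{-1/2}}{1-\eta}<2\eta^{-1/2},\qquad\Delta\lesssim\sqrt\eta .$$

The first part of (S4) follows. Also $\|\mu_V-g\|_2\le\varepsilon\theta_K^{1/K}\lesssim\eta^{-1/4}\varepsilon$. Applying (S2) to $V_0$,

$$\|\mu-\mu_V\|_2\le\|\mu-\mu_{V_0}\|_2+\varepsilon\sqrt\Delta\lesssim\eta^{1/4}\varepsilon+\eta\|\mu-\mu_V\|_2 .$$

For large $n$ the last term can be absorbed on the left. Markov's inequality then bounds the probability in (S4) by a multiple of $\eta^{1/2}/u^2=u^2$, which is eventually below $u$.

Let $n_J$ be a sample size beyond which these conclusions hold for degree $J$ when $R=J$, and hence whenever $R\le J$. Choose $J_n\le n$ tending to infinity so slowly that $n\ge n_J$ for all $J\le J_n$. For any fixed $R$, the finitely many degrees $J<R$ are also covered once $n$ is large. A union bound over $J$ finishes the proof. ∎

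### S3. Coverage and Upper Bounds

*Proof of Theorem 1.* Condition on a validation sample in $\mathcal E$. Let $e=(\mu_V-g)/\varepsilon$ for the selected candidate, and first let $X\sim\pi$. By (5) and (S4),

$$\Pr\{P(e(X))>U\}\le\int P(e)\,d\pi\le\alpha .$$

For the interval, the law of $e(X)$ is among those considered in step 4, so $\pi(|e|>\bar r)\le\alpha$.

In either case, (S4) bounds the probability of missing $\mu(X)$ by $\alpha+u$. The true law of $X$ given $X\in Q$ has density at most $(1+\eta)/(1-\eta)$ with respect to $\pi$. This gives the bound $\alpha+2u$ for large $n$. The default outputs always cover. ∎

*Proof of Theorem 2(i).* We exhibit one good candidate. Take a dyadic $\varepsilon$ with $\varepsilon_n/\varepsilon\in[1,2)$. It suffices to work along subsequences on which this ratio converges to some $s$. Let $F_s$ be the law of $s\xi$ for $\xi\sim F$, so that $\Lambda_j(F_s)=s\Lambda_j(F)$.

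Take $K=2j$ and a fixed $J\ge\max(\beta,j)$. Let $S$ be a set of $k$ coordinates containing those on which $\mu$ depends. Let $m$ be the smallest power of two that is at least $b(\eta\varepsilon)^{-1/\beta}$. Here $b=1$, so

$$M=n^{ad+o(1)},\qquad M_0=n^{ap/\gamma+o(1)},\qquad n\varepsilon^2=n^{1-2a+o(1)}.$$

The inequalities $a<a_j$ and $a<a_*$ give (4) for large $n$.

Taylor's theorem gives $\|\Pi_V\mu-\mu\|_\infty\lesssim\eta\varepsilon$, and (7) gives $\|\mu-g\|_K\lesssim\varepsilon$. By (S2), both $\mu_V$ and $\mu_{V_0}$ are within $O(\eta\varepsilon)$ of $\mu$ in $L_K(\pi)$. Together with Assumption 2, this yields

$$\theta_r\to\int t^r\,dF_s\quad(r\le K),\qquad\Delta=O(\eta^2). \tag{S5}$$

By (S3), on $\mathcal E$ this candidate is accepted for large $n$, and the $\hat\theta_r$ have the same limits, uniformly on $\mathcal E$.

Let $P^*$ attain $\Lambda_j(F_s)$, and fix $\delta\in(0,1/2)$. Add a small positive multiple of $1+t^K$ to $(1-\delta)P^*$ and approximate the coefficients by rationals. This gives a rational polynomial $P\ge(1-\delta)P^*$ with $\int P\,dF_s<\alpha$. On $\mathcal E$ it is certified for large $n$. The selected cost is therefore at most

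$$\varepsilon\Big[\int\{1-(1-\delta)P^*\}_+\,dt+o(1)\Big].$$

For any polynomial of finite cost, the set $\{P\le U\}$ has expected measure $\int(1-P)_+dt$ and at most $K/2$ components. So the cost bounds the conditional expected length. The complement of $\mathcal E$ contributes at most $Ln^{-2}=o(\varepsilon_n)$. Let $n\to\infty$ and then $\delta\to0$. ∎

The last statement of Theorem 2 follows from (i) and Proposition 1, since $a\le a_\infty$ implies $a<a_j$ for every $j$.

*Proof of Theorem 3.* In case (a), the candidate just constructed satisfies (4) for every fixed even $K$. In case (b), use the same construction with $k=p$ and $\beta=\gamma$. Then $M\asymp M_0=n^{\omega+o(1)}$ with $\omega=p(a/\gamma-w)>0$. The right side of (4) has exponent $1-wp-2a\ge\omega$, so (4) again holds for every fixed even $K$. In both cases (S5) holds and the candidate is eventually accepted on $\mathcal E$.

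Fix $r>r_\alpha$. There are an even $K$ and a $\delta>0$ such that every law whose first $K$ moments are within $\delta$ of those of $F_s$ gives mass less than $\alpha$ to $\{|t|\ge sr\}$. Otherwise a sequence of counterexamples would converge weakly to $F_s$, contradicting the portmanteau theorem. Using this $K$, we get $\hat r/\varepsilon_n\le r+o(1)$ on $\mathcal E$.

The standardized error converges weakly to $F$. Since $F$ is atomless, the distribution function of its absolute value converges uniformly. Theorem 1 then forces $\hat r/\varepsilon_n\ge r_\alpha-o(1)$ on $\mathcal E$. So $\hat r/\varepsilon_n\to r_\alpha$, and the same uniform convergence gives the limit of the coverage. ∎

### S4. Lower Bounds

Let $X$ be uniform and $\hat f=1$. Fix a known censoring law with $\Pr(C>L\mid X)\ge L/R$, and form $Y$ with the true weights. Assumptions 2 and 3 then hold.

Given a function $\mu$ with values in $[L/4,3L/4]$, let $T=L/2+DL/4$, where $D\in\{-1,1\}$ has conditional mean $4\{\mu(X)-L/2\}/L$. The hRMST is $\mu$. The censored sample is generated from the pairs $(X_i,D_i)$ by a mechanism that does not involve $\mu$. It therefore suffices to bound distances between laws of these pairs.

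Let $\varepsilon=n^{-a+o(1)}$. Cut each of the first $k$ coordinates into $m=\lfloor\eta(\eta^2/\varepsilon)^{1/\beta}\rfloor$ equal parts, giving $M=n^{ad+o(1)}$ cells $A$. Take a smooth $\chi:[0,1]^k\to[0,1]$ that vanishes near the boundary, equals one on $[\eta,1-\eta]^k$, and has derivatives of order $r$ of size $O(\eta^{-r})$. Let $\chi_A$ be its rescaling to $A$, and set

$$\mu=L/2+\varepsilon\sum_A\xi_A\chi_A,\qquad|\xi_A|\le\log n. \tag{S6}$$

The perturbation has $C^\beta$ norm $O\{\varepsilon\eta^{-1}(m/\eta)^\beta\}=O(\eta)$. So for large $n$, both $\|\mu\|_{C^\beta}$ and $\|\mu\|_{C^\gamma}$ are at most $R$. By *the prior $\nu$* we mean that the $\xi_A$ are i.i.d. with law $\nu$.

**Lemma 4.** *Let $q\ge2$ be an integer with $a(2+d-d/q)>1$. Let $\nu_n$ and $\nu'$ be centered laws on $[-\log n,\log n]$ whose moments of order less than $q$ agree. Suppose $\nu'\ge c1_B\,dt$ for a fixed bounded set $B$ and a fixed $c>0$. Then for every valid procedure and every fixed sequence of predictors, under the prior $\nu_n$,*

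$$E\,\big|\{t\in B:\ L/2+\varepsilon t\in I_n(X)\}\big|\ge|B|-\alpha/c-o(1).$$

*Proof.* Put $\tau=(4\varepsilon\log n/L)^2$. The condition on $a$ implies $n\tau/M^{1-1/q}\to0$.

*Step 1: the two priors cannot be distinguished.* Condition on the validation covariates. The cells are independent under both priors. In a cell $A$ with $N$ observations, the density of the signs relative to the uniform law is

$$p_\nu(D)=\int\prod_{i=1}^N\big\{1+(4\varepsilon/L)\,t\,\chi_A(X_i)D_i\big\}\,d\nu(t).$$

The law $\nu_n$ is centered, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Jensen's inequality therefore gives $p_{\nu_n}\ge e^{-N\tau}$.

Expand $p_{\nu'}-p_{\nu_n}$ in products of signs. Terms of order less than $q$ vanish, and each coefficient of order $r$ has square at most $4\tau^r$. By Parseval's identity, the chi-squared divergence in the cell is at most

$$4e^{N\tau}\sum_{r\ge q}\binom Nr\tau^r\le4\binom Nq\tau^qe^{2N\tau}.$$

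For $N\sim\mathrm{Bin}(n,1/M)$ and $z=e^{2\tau}$,

$$E\Big[\binom Nqz^N\Big]\le\Big(\frac{nz}M\Big)^q\exp\Big\{\frac{n(z-1)}M\Big\}=O\{(n/M)^q\}.$$

Squared Hellinger distance is at most the chi-squared divergence and is subadditive over products. Between the two laws of the whole sample it is thus $O\{M(n\tau/M)^q\}=o(1)$.

*Step 2: the data say almost nothing about the cell of the new subject.* Work under $\nu'$, and let $\xi$ be the coefficient of the cell containing the new $X$. Generate the validation signs in that cell from an independent copy of $\xi$ instead. Each affected sign contributes $O(\tau)$ to the squared Hellinger distance. The joint law of the sample, $X$ and $\xi$ therefore changes by $O(n\tau/M)=o(1)$ in that distance.

After this replacement, the sample, $X$ and $\xi$ are independent. By Step 1, we may then draw the sample under $\nu_n$ at a further total variation cost of $o(1)$.

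*Step 3: coverage forces length.* Under the prior $\nu'$, we have $\mu(X)=L/2+\varepsilon\xi$ with probability $1-O(\eta)$. By validity and Step 2,

$$\Pr\{L/2+\varepsilon\xi\notin I_n(X)\}\le\alpha+o(1),$$

where now the sample is drawn under $\nu_n$ and $\xi\sim\nu'$ is independent of everything else. The left side is at least $c\,E|\{t\in B:L/2+\varepsilon t\notin I_n(X)\}|$. ∎

*Proof of Theorem 2(ii).* Translating $F$ leaves $\Lambda_j(F)$ unchanged and amounts to shifting $g$ by a multiple of $\varepsilon_n$. So assume that $F$ is centered, and take $g=L/2$ and $\varepsilon=\varepsilon_n$.

Let $\nu_n$ be a Gaussian quadrature law matching the first $r_n$ moments of $F$, where $r_n\to\infty$ so slowly that the support lies in $[-\log n,\log n]$. Let $\nu'$ be the law $F'$ of Lemma 1. Since $a>a_{j+1}$, Lemma 4 applies with $q=2j+2$. Its right side is at least $\Lambda_j(F)-\delta-o(1)$.

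Under the prior $\nu_n$, the $r$th moment in (7) equals $(M^{-1}\sum_A\xi_A^r)\int\chi^r$. By Chebyshev's inequality, this converges in probability to $\int t^rdF$ for each $r$. A diagonal argument gives sets $\Xi_n$ of coefficient vectors, with prior probability tending to one, such that every sequence chosen from them satisfies (7).

The random variable in Lemma 4 is at most $|B|$, so the complement of $\Xi_n$ contributes $o(1)$ to its expectation. It is also at most $|I_n(X)|/\varepsilon_n$. Choose the element of the finite set $\Xi_n$ that maximizes $E|I_n(X)|$. Along this sequence,

$$\liminf_n\varepsilon_n^{-1}E|I_n(X)|\ge\Lambda_j(F)-\delta .$$

The sequence does not depend on $\delta$, so we may let $\delta\to0$. ∎

*Proof of Theorem 2(iii).* Take $\mu=L/2$. Choose $g$ as a function of $x_1$ so that $(\mu-g)(X)/\varepsilon_n$ has a quadrature law for $F$ as above. This sequence is of the required type.

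Pick $a'\in(a_*,a)$. Apply Lemma 4 with $(p,\gamma)$ in place of $(k,\beta)$, with $\varepsilon=n^{-a'}$ and $q=2$. Let $\nu_n$ be the point mass at zero and $\nu'$ the uniform law on $B=(-1,1)$, so that $c=1/2$. The condition on the exponent is exactly $a'>a_*$. We obtain

$$E|I_n(X)|\ge\{2(1-\alpha)-o(1)\}\,n^{-a'},$$

and $n^{-a'}/\varepsilon_n\to\infty$. ∎
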